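\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill $\Box$\par\medskip}

\title{A Short Proof of the Total $s$-Energy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
We give a short proof of Chazelle's bounds on the total $s$-energy of a
bidirectional agreement system. For $n$ agents on the line, with unit initial
diameter and agreement parameter $\rho\leq 1/2$, the upper bound
$n(3/\rho s)^{n-1}$ for $0<s\leq 1$ comes from one recurrence on the size of a
set of agents. The argument does not sort the agents and needs no auxiliary
dynamics or credit scheme. For small $\rho$, the lower bounds follow from two
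brief recursions.
\end{abstract}

\section{Introduction}\label{introduction}

Let $n$ agents move on the real line while communicating through undirected
graphs $G_0,G_1,G_2,\ldots$, and write $x_i(t)$ for the position of agent $i$ at
time $t$. Chazelle~\cite{chaz11} defined the {\em total $s$-energy} of the
system as
\begin{equation}\label{E(s)}
E(s)= \sum_{t\geq 0}\, \sum_{\{i,j\}\in G_t} |x_i(t)-x_j(t)|^{s},
\end{equation}
with each edge counted once. His main theorem says that, under agreement
dynamics, this series has a bound that holds for every choice of graphs.
Convergence rates for opinion dynamics, flocking, and synchronization follow
from it.

We prove the whole theorem, upper and lower bounds, from first principles. The
upper bound rests on one quantity: the amount by which a set of agents gets
wider when it is replaced by the union of the connected components that it
meets. For single agents, this amount dominates the terms of~(\ref{E(s)}); for
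the set of all agents, it is zero. We go from one extreme to the other by adding
agents one at a time, and each addition costs a factor of $2/\rho s$, where
$\rho$ is the agreement parameter defined below.

\subsection{Multiagent Dynamics}\label{multiagent-dynamics}

\paragraph{Bidirectional agreement systems.}

We use the model of~\cite{chaz11}, which builds on that of
Moreau~\cite{moreau}. There are $n\geq 2$ agents. Every $G_t$ is undirected and
has a self-loop at each node, so the set $N_i(t)$ of neighbors of $i$ contains
$i$. Let $m_{i,t}$ and $M_{i,t}$ be the smallest and largest values of $x_j(t)$
over $j\in N_i(t)$. Given an {\em agreement parameter} $0<\rho\leq 1/2$, the
agents move simultaneously, subject only to
\begin{equation}\label{rule}
(1-\rho)m_{i,t} + \rho M_{i,t}\leq x_i(t+1)\leq
\rho m_{i,t} + (1-\rho) M_{i,t}.
\end{equation}
No connectivity is assumed. We write $E_n(s)$ for the supremum of $E(s)$ over
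all such systems whose initial diameter is at most $1$.

\paragraph{Earlier work.}

The convergence of these systems goes back
to~\cite{hendrickxB,lorenz,moreau}. The first bounds on $E_n(s)$ were obtained
in~\cite{chaz11} by two unrelated arguments: a credit scheme on linked lists for
$s=1$, and a recursion on the spread of ``wet'' agents for $s<1$.

The simplest proof known to us, also due to Chazelle~\cite{chaz19}, treats all
$s\leq 1$ together and gives the much better bound
$(3/\rho s)^{n-1}$.\footnote{In~\cite{chaz19,chazK}, the energy is summed over
the maximal intervals covered by the edges. That sum lies between
$E(s)/\binom{n}{2}$ and $E(s)$.} It sorts the agents and reduces the dynamics
to an order-preserving {\em twist system}. It then opens an account for each
pair of ranks and specifies transfers between the accounts. Solvency is checked
by an induction over the pairs, with cases for the position of a pair relative
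to the moving agents. Chazelle and Karntikoon~\cite{chazK} used twist systems to
find the correct exponent of $1/\rho$ at $s=1$ and to make the bounds sensitive
to the number of connected components. Their argument for $s=1$ tracks a
geometrically weighted sum of the sorted positions, as Hendrickx and
Tsitsiklis~\cite{hendrickxT} had done in continuous time.

\subsection{The Total $s$-Energy}\label{total}

We state the theorem with explicit constants. The proofs are in~\S\ref{proofs}.

\begin{theorem}\label{main}
Let $n\geq 2$, $0<\rho\leq 1/2$, and $0<s\leq 1$. Then
\begin{itemize}
\item[\rm (a)] $E_n(s)\leq n\,(3/\rho s)^{n-1}$;
\item[\rm (b)] $E_n(1)\geq (2\rho)^{-\lfloor n/2\rfloor}$;
\item[\rm (c)] $E_n(s)\geq (4s)^{1-n}\rho^{-\lfloor n/2\rfloor}$, provided
that $\rho\leq 1/4$.
\end{itemize}
\end{theorem}

This contains all four claims of~\cite[Theorem~1.1]{chaz11}, where $\rho$ is
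assumed to be below a suitable constant. Since
$n3^{n-1}\leq 8^{n-1}\leq \rho^{-3(n-1)}$, part~(a) gives
$E_n(s)\leq s^{1-n}\rho^{-4(n-1)}$. This is $\rho^{-O(n)}$ for $s=1$ and at most
$s^{1-n}\rho^{-n^2}$ for $s<1$. Part~(b) is the lower bound
$O(\rho)^{-\lfloor n/2\rfloor}$. Part~(c) gives the lower bound
$s^{1-n}\rho^{-\Omega(n)}$: for $\rho\leq 4^{-6}$, its right-hand side is at
least $s^{1-n}\rho^{-n/6}$.

Our contribution is the proof; an upper bound of the form~(a) is already
in~\cite{chaz19}. We work with sets of agents instead of ranks. A set keeps its
identity from one step to the next, so the changes in its diameter telescope,
and twist systems and accounts are no longer needed. The only combinatorial
ingredient is a two-to-one map defined by shortest paths
(Lemma~\ref{two-to-one}). The one-step estimate (Lemma~\ref{shrink}) adapts an
observation used in~\cite{chaz11,chaz19}, namely that a set of agents pulls its
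neighbors toward itself. At the end of~\S\ref{general} we explain how the proof
relates to the accounts of~\cite{chaz19}.

\section{Applications}\label{applications}

The same recurrence gives two more results with a few extra lines each. Neither
is needed for Theorem~\ref{main}.

\subsection{The Exponent at $s=1$}

The exponent in Theorem~\ref{main}(b) is optimal. This was first shown
in~\cite{chazK}, with a better base than ours.

\begin{theorem}\label{sharp}
For $n\geq 2$ and $0<\rho\leq 1/2$, we have
$E_n(1)\leq 2n^2(4/\rho)^{\lfloor n/2\rfloor}$.
\end{theorem}

\subsection{Averaging in Normed Spaces}

Our proof of the upper bound does not depend on the order of the real line.
Place the agents in a real normed space, measure the edges in~(\ref{E(s)}) with
the norm, and replace~(\ref{rule}) by
\begin{equation}\label{rule-norm}
x_i(t+1)\in \rho\, x_j(t)+(1-\rho)\,\mathrm{conv}\{\,x_l(t)\,|\,l\in N_i(t)\,\}
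\qquad \text{for all } j\in N_i(t).
\end{equation}
On the line, the two rules are equivalent. In any space, (\ref{rule-norm})
holds if each agent moves to an average of its neighbors, itself included, with
all weights at least~$\rho$.

\begin{theorem}\label{normed}
Let $0<\rho\leq 1/2$ and $0<s\leq 1$. In any real normed space, an $n$-agent
system with undirected graphs that obeys~{\rm (\ref{rule-norm})} and has initial
diameter at most $1$ satisfies $E(s)\leq n\,(3/\rho s)^{n-1}$.
\end{theorem}

\section{The Proofs}\label{proofs}

We prove Theorem~\ref{main}(a) in~\S\ref{general}, Theorems~\ref{sharp}
and~\ref{normed} in~\S\ref{refinements}, and Theorem~\ref{main}(b,c)
in~\S\ref{lower}.

\subsection{The General Case}\label{general}

For a nonempty set $S$ of agents, let $D_t(S)$ be the diameter of their
positions at time~$t$. Let $\bar S$ be the union of the connected components of
$G_t$ that meet $S$; the time $t$ will be clear from the context. Define
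$$
e_t(S)= D_t(\bar S)^s-D_t(S)^s\geq 0
\qquad\text{and}\qquad
X_k=\sum_{t\geq 0}\,\sum_{|S|=k} e_t(S).
$$
Note that $X_n=0$. An edge $\{i,j\}$ of $G_t$ contributes at most
$e_t(\{i\})$ to $E(s)$, and each agent has at most $n-1$ edges besides its
self-loop, so
\begin{equation}\label{E-X1}
E(s)\leq (n-1)X_1 .
\end{equation}
We will bound $X_k$ in terms of $X_{k+1}$. In both lemmas, $t$ is fixed.

\begin{lemma}\label{shrink}
If every agent of a nonempty set $T$ has a neighbor in $S$, then
$$D_t(\bar S)^s-D_{t+1}(T)^s\geq \rho s\, e_t(S).$$
\end{lemma}

\proof
Let $[a,b]$ and $[\bar a,\bar b]$ be the intervals spanned by $S$ and $\bar S$
at time $t$. An agent $i\in T$ has some neighbor in $S$ and all of its neighbors
in $\bar S$, so $\bar a\leq m_{i,t}\leq b$ and $a\leq M_{i,t}\leq \bar b$.
By~(\ref{rule}), it lands between $\rho a+(1-\rho)\bar a$ and
$\rho b+(1-\rho)\bar b$; hence
\begin{equation}\label{diam}
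D_{t+1}(T)\leq \rho D_t(S)+(1-\rho)D_t(\bar S).
\end{equation}
If $D_t(\bar S)=0$, we are done. Otherwise, rescale so that $D_t(\bar S)=1$ and
put $d=D_t(S)\leq 1$. By Bernoulli's inequality and $d\leq d^s$,
$$
D_{t+1}(T)^s\leq \bigl(1-\rho(1-d)\bigr)^s\leq 1-\rho s(1-d)
\leq 1-\rho s(1-d^s).
$$
\proofend

\begin{lemma}\label{two-to-one}
Each set $S$ with $e_t(S)>0$ can be enlarged to a set $S^+=S\cup\{j\}$, where
$j\notin S$ has a neighbor in $S$, so that the map $S\mapsto S^+$ is at most
two-to-one.
\end{lemma}

\proof
In each nonempty union $U$ of components of $G_t$, fix two agents whose
positions are $D_t(U)$ apart, and call them the {\em ends} of $U$. If
$e_t(S)>0$, then $S$ misses some end $p$ of $\bar S$. Take a shortest path in
$G_t$ from $S$ to $p$, and let $j$ be its second node. Then $j$ is fewer hops
away from $p$ than any agent of $S$. Thus $j\notin S$, and we recover $S$ from
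$S^+$ and $p$ by deleting the agent of $S^+$ that is fewest hops away from $p$.
Since $\overline{S^+}=\bar S$, the set $S^+$ leaves at most two choices for~$p$.
\proofend

\paragraph{The recurrence.}

Put $f_t(T)=D_t(\bar T)^s-D_{t+1}(T)^s$. Lemma~\ref{shrink} shows that
$f_t(T)\geq 0$ (take $S=T$) and that $f_t(S^+)\geq \rho s\,e_t(S)$ (take
$T=S^+$). By Lemma~\ref{two-to-one}, for $1\leq k<n$,
$$
\rho s\sum_{|S|=k} e_t(S)\leq 2\sum_{|T|=k+1} f_t(T)
=2\sum_{|T|=k+1}\Bigl( e_t(T)+D_t(T)^s-D_{t+1}(T)^s\Bigr).
$$
Now sum over $t$. For each $T$, the last two terms telescope, with partial sums
at most $D_0(T)^s\leq 1$. Writing $B=2/\rho s$, we find that
\begin{equation}\label{recurrence}
X_k\leq B\left( X_{k+1}+\binom{n}{k+1}\right).
\end{equation}
Starting from $X_n=0$, this gives
\begin{equation}\label{Xk}
X_k\leq \sum_{l>k}\binom{n}{l}B^{\,l-k}\leq B^{-k}(1+B)^n .
\end{equation}
Since $B\geq 4$, we have $1+B\leq \frac{5}{4}B=2.5/\rho s$.
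By~(\ref{E-X1}),
$$
E(s)\leq \tfrac{5}{4}(n-1)\,(2.5/\rho s)^{n-1}\leq n\,(3/\rho s)^{n-1}.
$$
The last step uses $\frac54(n-1)\leq \frac65 n$ for $n=2$ and
$\frac54\leq(\frac65)^{n-1}$ for $n>2$. This proves Theorem~\ref{main}(a).
\proofend

\paragraph{Relation to the accounts of~\cite{chaz19}.}

Solving~(\ref{recurrence}) implicitly gives the weight $B^{|S|}$ to a set $S$.
If we sort the agents and group the sets by their first and last members, we
obtain
$$
\sum_S B^{|S|}D_t(S)^s= B^2\sum_{i<j}(1+B)^{j-i-1}\bigl(x_j(t)-x_i(t)\bigr)^s .
$$
Up to a constant factor and the choice of base, the right-hand side is the total
balance of Chazelle's accounts. So the same function lies behind both proofs.
What is new is its expansion over sets, which lets Lemma~\ref{two-to-one} take
the place of the twist reduction, the transfers, and the case analysis.

\subsection{Two Refinements}\label{refinements}

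\paragraph{Proof of Theorem~\ref{sharp}.}

Set $s=1$, $m=\lfloor n/2\rfloor$, and $h=n-m$. Let $\ell_t$ be the length of a
longest edge of $G_t$. One of the two closed half-lines bounded by the midpoint
of that edge contains at least $h$ agents; let $S$ consist of all the agents in
it. Then $S$ contains one endpoint of the edge and $\bar S$ contains the other,
so $e_t(S)\geq \ell_t/2$. By~(\ref{Xk}), with $B=2/\rho\geq 4$,
$$
E(1)\leq \binom{n}{2}\sum_{t\geq 0} \ell_t\leq n^2\sum_{k\geq h}X_k
\leq \tfrac{4}{3}\,n^2\bigl(\tfrac{5}{4}\bigr)^{n}B^{m}
\leq 2n^2(4/\rho)^m .
$$
\proofend

\paragraph{Proof of Theorem~\ref{normed}.}

In~\S\ref{general}, the line and rule~(\ref{rule}) served only to
establish~(\ref{diam}). Under~(\ref{rule-norm}), each agent of $T$ lands in
$\rho K+(1-\rho)\bar K$, where $K$ and $\bar K$ are the convex hulls of the
positions of $S$ and $\bar S$ at time $t$. In any norm, a set and its convex
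hull have the same diameter, so~(\ref{diam}) still holds.
\proofend

\subsection{The Lower Bounds}\label{lower}

A {\em run} is a finite sequence of legal steps. Its energy is the corresponding
part of~(\ref{E(s)}), and it extends to an infinite system by leaving all the
agents isolated. Translating a run and scaling it by $\lambda>0$ multiplies its
energy by $\lambda^s$. Any group of agents can be {\em collapsed} in one step:
join them by a complete graph and send them all to the midpoint of the interval
they span. (A similar device is used in~\cite{chazK} to keep recursive
constructions finite.) In what follows, the agents not mentioned at a given step
are isolated and stay in place. The suprema $H_m$ and $F_n$ below are finite by
Theorem~\ref{main}(a).

\paragraph{The case $s=1$.}

Like the construction in~\cite{chaz11}, ours is symmetric about the origin, but
a recursion replaces its explicit schedule of weights. Consider $2m$ agents, one
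at $-1$, one at $1$, and the others at~$0$. Let $H_m$ be the supremum of the
$1$-energy over the runs from this configuration whose positions stay symmetric
about~$0$. For $m=1$, we keep the two agents joined and place them at
$\pm(1-2\rho)^t$, which shows that $H_1\geq 1/\rho$.

For $m>1$, join the agent at $1$ to an agent at $0$ and move both to $1-\rho$;
at the same time, do the mirror image on the left. Set aside one agent at
$1-\rho$ and one at $\rho-1$. The others form the initial configuration for
$m-1$, scaled by $1-\rho$. Perform any symmetric run on them and then collapse
them to~$0$. The whole system is now in the initial configuration for $m$,
scaled by $1-\rho$, and we may continue with any symmetric run. Therefore
$$
H_m\geq (1-\rho)(H_{m-1}+H_m).
$$
It follows that $H_m\geq H_{m-1}/(2\rho)$; hence $H_m\geq 2(2\rho)^{-m}$. Halving
all coordinates, and adding an isolated agent at $0$ if $n$ is odd, proves
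Theorem~\ref{main}(b).
\proofend

\paragraph{The case $s<1$.}

Here the construction is that of~\cite{chaz11}, with collapses in place of its
infinite recursive calls. Assume that $\rho\leq 1/4$. Let $F_n$ be the supremum
of the $s$-energy over the runs that start with one agent at $1$ and $n-1$
agents at $0$; thus $F_1=0$.

For $n>1$, join the agent at $1$ to an agent at $0$, and move them to $1-\rho$
and $\rho$, respectively. The $n-1$ agents in $[0,\rho]$ form the initial
configuration for $n-1$, scaled by $\rho$. Perform any run on them and then
collapse them, necessarily to a point of $[0,\rho]$. This restores the initial
configuration for $n$, translated and scaled by at least $1-2\rho$, so
$$
F_n\geq 1+\rho^sF_{n-1}+(1-2\rho)^sF_n .
$$
By the mean value theorem,
$1-(1-2\rho)^s\leq 2\rho s(1-2\rho)^{s-1}\leq 4\rho s$. Induction then gives
$$
E_n(s)\geq F_n\geq \rho^{(n-2)s}(4\rho s)^{1-n}.
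$$
For $s\leq 1/2$, this is at least $(4s)^{1-n}\rho^{-n/2}$. For
$1/2<s\leq 1$, we use part~(b) and the fact that no edge is longer than $1$:
$$
E_n(s)\geq E_n(1)\geq 2^{1-n}\rho^{-\lfloor n/2\rfloor}
\geq (4s)^{1-n}\rho^{-\lfloor n/2\rfloor}.
$$
This proves part~(c) and completes the proof of Theorem~\ref{main}.
\proofend

\begin{thebibliography}{9}

{\small

\bibitem{chaz11}
Chazelle, B.
{\em The total $s$-energy of a multiagent system},
SIAM J. Control Optim. 49 (2011), 1680--1706; arXiv:1004.1447.

\bibitem{chaz19}
Chazelle, B.
{\em A sharp bound on the $s$-energy and its applications to averaging systems},
IEEE Trans. Automatic Control 64 (2019), 4385--4390; arXiv:1802.01207.

\bibitem{chazK}
Chazelle, B., Karntikoon, K.
{\em The $s$-energy and its applications},
arXiv:2410.22341, 2024.

\bibitem{hendrickxB}
Hendrickx, J.M., Blondel, V.D.
{\em Convergence of different linear and non-linear Vicsek models},
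Proc. 17th International Symposium on Mathematical Theory of Networks and
Systems (2006), 1229--1240.

\bibitem{hendrickxT}
Hendrickx, J.M., Tsitsiklis, J.N.
{\em Convergence of type-symmetric and cut-balanced consensus seeking systems},
IEEE Trans. Automatic Control 58 (2013), 214--218; arXiv:1102.2361.

\bibitem{lorenz}
Lorenz, J.
{\em A stabilization theorem for dynamics of continuous opinions},
Physica A 355 (2005), 217--223.

\bibitem{moreau}
Moreau, L.
{\em Stability of multiagent systems with time-dependent communication links},
IEEE Trans. Automatic Control 50 (2005), 169--182.

}
\end{thebibliography}
\end{document}
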